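\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{High-Frequency Limits of Nested Risk in Multi-Asset Markets with Small Transaction Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the high-frequency limit of option prices when risk is assessed by a nested convex risk measure and the option is hedged in finitely many assets under vanishing proportional costs. We assume that all periods follow the same model, which satisfies a moment bound and limits the gains from speculation. Neither divisibility of the risk measure nor completeness of the market is required.

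The minimal risk converges for all bounded continuous path-dependent claims if and only if a one-period quantity, the risk generator, converges. The limit is a volatility control problem. For coherent risk measures the result extends to claims of linear growth.

Within this framework we extend Kusuoka's limit theorem from the worst case to general risk measures and to incomplete markets with several assets. We obtain a multi-asset Barles--Soner limit for discrete trading, and we solve the risk-averse binomial model in closed form.

\bigskip
\textbf{Classification:} 91G20, 91G70, 60F17
\end{abstract}

\section{Introduction}

This paper studies the price of a derivative whose seller measures risk period by period and hedges at high frequency under proportional transaction costs.

Pichler and Schlotter (2020) pass to the continuous time limit of the nested risk measures of Ruszczy\'nski and Shapiro (2006). Related limits appear in Stadje (2010) and Madan et al.\ (2017). The construction of Pichler and Schlotter needs \emph{divisibility}: the risk level shrinks with the square root of the time step. Risk then enters the pricing equation through the first order term $s_\rho|\sigma\partial_x(\cdot)|$, which they contrast with the second order nonlinearity caused by transaction costs. The position they evaluate is not hedged. A frictionless delta hedge removes the first order term, so the spread of a dealer who hedges comes from risk aversion, discrete trading and costs together. We determine this joint effect.

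Limits of this kind are known for two particular attitudes to risk. The first is the worst case. Following Leland (1985) and Boyle and Vorst (1992), Kusuoka (1995) lets costs decrease with the square root of the time step. He shows that binomial superreplication prices converge to prices under uncertain volatility. Bank et al.\ (2016) add model uncertainty and nonlinear costs for one asset. Bank et al.\ (2017) treat several assets in complete multinomial trees, under an additional condition which holds for small cost coefficients. The second attitude is exponential utility, for which Barles and Soner (1998) derive their nonlinear Black--Scholes equation for a European option on one asset.

Without costs, Blessing et al.\ (2024) and Dolinsky and Zhang (2026) study limits of risk-based prices. If the market and the preferences stay fixed and only the costs vanish, the frictionless problem is recovered; see Cherny (2006) for coherent risk measures and Possama\"i et al.\ (2015) for utility expansions with several assets.

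Our main result, Theorem~\ref{thm:main}, covers convex risk measures, any finite number of assets and path-dependent claims. It holds for time-homogeneous models under the Assumptions A1--A3 below. These ask for vanishing costs, a diffusive moment bound and limited gains from speculation. For bounded continuous claims $F$, every limit of the minimal risk has the form
\[
\sup_a\ \E\Big[F(S^a)-\int_0^TJ(a_t)\,\mathrm dt\Big],
\]
where $S^a$ is a driftless price with instantaneous covariance $a_t$. The penalty $J$ is conjugate to the limit of a \emph{risk generator}, which is defined by a convex problem over a single period. Convergence of this generator is necessary and sufficient for convergence of the minimal risk.

We evaluate the generator in two regimes. In Kusuoka's scaling no divisibility is needed (Theorem~\ref{thm:fixed}). For instance, the Average Value-at-Risk at a fixed level gives convergent hedged prices in the discretely traded Black--Scholes model with any number of assets. For the worst case and bounded returns we describe the limit by a convex order constraint, without completeness and for cost coefficients of any size. For the symmetric binomial model we give the volatility band of law invariant coherent risk measures explicitly.

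In the second regime the costs are large compared with one return and the risk level per period is small. Here the limit depends on the risk measure only through its action on linear positions (Theorem~\ref{thm:univ}). The universality found by Pichler and Schlotter thus survives hedging under costs, but risk now acts on the second derivative.

The proof uses the shadow price duality of Jouini and Kallal (1995), and its weak convergence arguments follow the pattern of Kusuoka (1995) and Dolinsky et al.\ (2012). Stationary laws as decision variables go back to Manne (1960); Cai et al.\ (2017) use them for tracking with small costs. The main additional tool is Lemma~\ref{lem:close}, which turns an approximately stationary, approximate shadow price into an exact one. It replaces the model-specific constructions in the earlier limit theorems.

\section{Preliminaries on risk measures and hedging}

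Products, quotients, exponentials and logarithms of vectors are taken componentwise. We write $z\cdot x$ for the scalar product, $\Gamma\cdot a=\tr(\Gamma a)$ for symmetric matrices, $q(\psi)=\int\psi\,\mathrm dq$, and $\LL$ for laws. All prices are discounted.

\subsection{Nested risk measures}

Consider $d$ assets and $n$ periods of length $h=T/n$. The returns $X_k$ take values in $\mathcal X=(-1,\infty)^d$ and the prices are $S_k=S_{k-1}(1+X_k)$, with $S_0\in(0,\infty)^d$ fixed. We denote by $S$ the linearly interpolated path on $[0,T]$.

A \emph{penalty} is a convex function $\alpha$ from the probability measures on $\mathcal X$ to $[0,\infty]$ with $\min\alpha=0$ and weakly compact sublevel sets. It defines the convex risk measure
\begin{equation}\label{eq:rho}
\rho(\psi)=\sup_q\,\{q(\psi)-\alpha(q)\}
\end{equation}
of a loss $\psi$ depending on the next return. The risk measure is \emph{coherent} if $\alpha$ takes only the values $0$ and $\infty$. Every finite convex risk measure on an $L^p$ space, $1\le p<\infty$, with $\rho(0)=0$ has this form. So do the entropic risk measure and the maximum over a compact set.

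The \emph{nested} risk measure applies $\rho$ to $X_n$, then to $X_{n-1}$, and so on.

\subsection{The hedging problem}

Costs are described by a convex compact set $K\subset\R^d$ with $0\in K$. Buying $\phi\in\R^d$ shares at stage $k$ requires the amount
\[
\ell_k(\phi)=\max_{y\in K}\ \phi\cdot S_k(1+y).
\]
A box $K$ gives the usual bid-ask spread for each asset.

A \emph{claim} is a bounded continuous function $F$ on $C([0,T];(0,\infty)^d)$. If the risk measures under consideration are coherent, we also admit continuous $F$ with $|F(S)|\le C(1+\sup_t|S_t|)$.

The seller starts and ends without shares and minimizes the nested risk of $F(S)$ plus all payments for trades. We define the minimal risk by its dynamic programming equations. With $\omega$ denoting the past returns, set $R_n(\omega,\phi)=F(S)+\ell_n(-\phi)$ and
\begin{equation}\label{eq:dp}
R_k(\omega,\phi)=\inf_{\phi'\in\R^d}\big\{\ell_k(\phi'-\phi)+\rho\big(R_{k+1}((\omega,\cdot),\phi')\big)\big\},\qquad \pi_n(F):=R_0(0).
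\end{equation}
The ask price is $\pi_n(F)-\pi_n(0)$ and the bid price is $\pi_n(0)-\pi_n(-F)$.

The data $\alpha=\alpha_n$, $\rho=\rho_n$ and $K=K_n$ depend on $n$; we often omit the index. We assume that there are a constant $C_0$ and positive numbers $\eps=\eps_n\to0$ and $\beta=\beta_n\ge h/C_0$ with the following properties for all large $n$.
\begin{enumerate}[label=A\arabic*.,noitemsep]
\item Small costs: $|y|\le C_0\,\eps$ for all $y\in K$.
\item Moment bound: $q(|x|^4)+\eps^2|q(x)|^2\le C_0\,h\,(h+\alpha(q))$ for all $q$ with $\alpha(q)<\infty$.
\item Limited speculation: every $b$ with $|b|\le\beta$ is the mean of a law $q_b$ with $\alpha(q_b)\le C_0\,h$.
\end{enumerate}
For coherent $\rho$, Assumption A3 says that $\rho(z\cdot x)\ge\beta|z|$, so every open position carries positive risk. We take $b\mapsto q_b$ to be Borel. This is achieved by interpolating between finitely many laws and decreasing $\beta$ by a constant factor. Below, $n$ is so large that $|y|\le\frac12$ on $K$, and $C$ denotes constants independent of $n$.

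\subsection{Shadow prices}

The dual variables are prices $S_k(1+Y_k)$ with $Y_k\in K$.

\begin{defn}[Transitions and scenarios]
A \emph{transition} is a random triple $(Y,X,Y')\in K\times\mathcal X\times K$ together with a $\sigma$-algebra $\HH\supset\sigma(Y)$, such that its penalty $\alpha(\LL(X\mid\HH))$ is integrable. Its \emph{shadow return} is
\[
\eta=\frac{(1+X)(1+Y')}{1+Y}-1 .
\]
The transition is \emph{fair} if $\E[\eta\mid\HH]=0$. A \emph{scenario} is an adapted process $(X_k,Y_k)$ on some filtered probability space such that each $(Y_{k-1},X_k,Y_k)$ is a fair transition with respect to $\FF_{k-1}$. We write $\eta_k$ for its shadow returns and $\mathsf p_k$ for its penalties.
\end{defn}

As $\alpha$ is convex and lower semicontinuous, it satisfies Jensen's inequality. Replacing $\HH$ by $\sigma(Y)$ therefore does not increase the expected penalty, and it preserves fairness.

\begin{lem}[Duality]\label{lem:dual}
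Under A1--A3, every claim satisfies
\[
\pi_n(F)=\max\ \E\Big[F(S)-\sum_{k=1}^n\mathsf p_k\Big],
\]
where the maximum is among all scenarios.
\end{lem}

\begin{proof}
Set $U_n(\omega,y)=F(S)$ and
\[
U_k(\omega,y)=\sup_\mu\Big\{\int U_{k+1}((\omega,x),y')\,\mu(\mathrm dx,\mathrm dy')-\alpha(\mu^X)\Big\}.
\]
Here $\mu$ is a law on $\mathcal X\times K$ whose first marginal $\mu^X$ has finite penalty, subject to $\int(1+x)(1+y')\,\mathrm d\mu=1+y$. The law $q_0\otimes\delta_y$ is feasible. By backward induction, $U_k$ is bounded if $F$ is, and has linear growth in the coherent case. In both cases we may restrict $\mu^X$ to a fixed sublevel set of $\alpha$. This set is compact, and $|x|$ is uniformly integrable on it by A2. Hence $U_k$ is upper semicontinuous and the supremum is attained by a Borel kernel (Bertsekas and Shreve, 1978, Proposition~7.33).

Along any scenario, $U_k(X_1,\dots,X_k,Y_k)-\sum_{j\le k}\mathsf p_j$ is a supermartingale, and it is a martingale for the maximizing kernels. The maximum in the assertion thus equals $\max_yU_0(y)$.

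It remains to show that $R_k(\omega,\phi)=\max_{y\in K}\{U_k(\omega,y)-\phi\cdot S_k(1+y)\}$. This holds for $k=n$. If it holds for $k+1$, a Borel choice of the maximizer $y'(x)$ turns \eqref{eq:dp} into
\begin{multline*}
R_k(\omega,\phi)=\inf_{\phi'}\,\sup_{y,\mu}\Big\{\int U_{k+1}\,\mathrm d\mu-\alpha(\mu^X)-\phi\cdot S_k(1+y)\\
+\phi'\cdot S_k\Big(1+y-\int(1+x)(1+y')\,\mathrm d\mu\Big)\Big\},
\end{multline*}
without a constraint on the mean of $\mu$. The expression in braces is affine in $\phi'$ and concave in $(y,\mu)$. Its superlevel sets in $(y,\mu)$ are compact, because $q(|x|)\le C(1+\alpha(q))^{1/4}$. Under these conditions the minimax theorem allows interchanging the infimum and the supremum (Aubin and Ekeland, 1984, Section~6.2). The infimum over $\phi'$ then enforces the constraint, which completes the induction.
\end{proof}

\section{The risk-averse limit of discrete hedging models}

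The process $Y$ moves in a set of vanishing size. It does not affect the payoff in the limit, but it does affect the covariance of the shadow returns. The attainable covariances are determined by stationary transitions.

\subsection{The risk generator}

\begin{defn}[Risk generator]
A \emph{cycle} is a fair transition with $\LL(Y)=\LL(Y')$. The \emph{risk generator} is
\begin{equation}\label{eq:G}
G_n(\Gamma)=\sup_{\text{cycles}}\ \frac1h\,\E\Big[\tfrac12\,\Gamma\cdot\eta\eta^\top-\alpha(\LL(X\mid\HH))\Big],
\end{equation}
where $\Gamma$ is a symmetric $d\times d$ matrix.
\end{defn}

Assumption A3 provides two simple kinds of transitions.
\begin{itemize}[noitemsep]
\item A \emph{pause} with drift $b$, $|b|\le\beta$, has $Y'=Y$ and $X\sim q_b$. Its shadow return has mean $b$.
\item A \emph{shift} from $y$ to $y'$, $|y-y'|\le\beta/2$, has $X\sim q_b$ with $b=(y-y')/(1+y')$. It is fair, since $\eta=(X-b)(1+y')/(1+y)$.
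\end{itemize}
Both have penalty at most $Ch$, and $\E|\eta|^2\le Ch$ by A2. Any two points of $K$ are joined by $n_0:=1+\lceil2\operatorname{diam}(K)/\beta\rceil$ equal shifts along their segment. Note that
\[
n_0h\le C(\eps+h)\to0 .
\]
For a scenario we set $N_k=\sum_{j\le k}\eta_j$ and $A_k=\sum_{j\le k}\E[\eta_j\eta_j^\top\mid\FF_{j-1}]$.

\begin{lem}[Moments]\label{lem:mom}
Assume A1--A3.
\begin{enumerate}[label=(\roman*)]
\item A fair transition with penalty $\mathsf p$ satisfies
\begin{equation}\label{eq:one}
\E[|\eta|^2\mid\HH]\le8\big(\E[|Y'|^2\mid\HH]-|Y|^2\big)+C\sqrt{h(h+\mathsf p)} .
\end{equation}
\item $G_n$ is convex and $|G_n(\Gamma)|\le C(1+|\Gamma|^2)$.
\item Let a scenario with $l\ge1$ periods satisfy $\E\sum_k\mathsf p_k\le C_1\tau$, where $\tau=lh+\eps^2$. Then, with $C$ depending on $C_1$,
\[
\E|A_l|^2+\E\max_{k\le l}|N_k|^4\le C\tau^2,\qquad \E\sum_{k\le l}|\eta_k|^4\le C(\eps^2+h)\tau .
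\]
Moreover $|A_j-A_i|\le Z_1\sqrt{(j-i)h}+Z_2$ for $i<j\le l$, with $\E Z_1^2\le C\tau$ and $\E Z_2^2\le C\eps^2\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $u=\sqrt{h(h+\mathsf p)}$ and $\zeta=(1+Y)\eta=Y'-Y+X(1+Y')$. Then
\begin{equation}\label{eq:comp}
|\eta|\le2|\zeta|\le2|Y'-Y|+3|X|,\qquad|Y'-Y|\le|\zeta|+2|X|\le2|\eta|+2|X| .
\end{equation}
Square $Y+\zeta=Y'+X(1+Y')$ and use fairness to get
\[
|Y|^2+\E[|\zeta|^2\mid\HH]=\E\big[|Y'|^2+2X\cdot Y'(1+Y')+|X(1+Y')|^2\bigm|\HH\big].
\]
Replacing $Y'(1+Y')$ by $Y(1+Y)$ in the middle term causes an error of at most $4|X||Y'-Y|\le\frac12|\zeta|^2+C|X|^2$. By A2, both $\eps|\E[X\mid\HH]|$ and $\E[|X|^2\mid\HH]$ are at most $Cu$. This gives \eqref{eq:one}.

(ii) For a cycle, \eqref{eq:one} yields $\E|\eta|^2/h\le C\sqrt{1+\E\mathsf p/h}$, and hence the upper bound. A pause with drift $0$ gives the lower bound. Convexity is clear.

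(iii) With $u_k=\sqrt{h(h+\mathsf p_k)}$ we have $\E\sum u_k^2\le Ch\tau$ and
\[
\sum_{i<k\le j}u_k\le\sqrt{(j-i)h}\,\Big(lh+\sum_{k\le l}\mathsf p_k\Big)^{1/2}.
\]
Summing \eqref{eq:one} gives $\E\tr A_l\le C\tau$, so that $\E\sum|Y_k-Y_{k-1}|^2\le C\tau$ by \eqref{eq:comp}. The martingale $L$ with increments $|Y_k|^2-\E[|Y_k|^2\mid\FF_{k-1}]$ therefore satisfies $\E\max L_k^2\le C\eps^2\tau$. Again by \eqref{eq:one},
\[
\tr(A_j-A_i)\le C\Big(\eps^2+\max_k|L_k|+\sum_{i<k\le j}u_k\Big).
\]
This proves both statements on $A$. Further, $|\eta_k|^4\le C(\eps^2|Y_k-Y_{k-1}|^2+|X_k|^4)$, which gives the bound on $\E\sum|\eta_k|^4$. Finally, the Burkholder--Rosenthal inequality states that $\E\max|N_k|^4\le C\E|A_l|^2+C\E\sum|\eta_k|^4$.
\end{proof}

The next lemma shows that the generator also controls transitions which are only close to being cycles.

\begin{lem}[Closing a transition]\label{lem:close}
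Assume A1--A3. For any transition let $e=\E[\eta\mid\HH]$, and let $\Delta$ be the total variation distance between $\LL(Y)$ and $\LL(Y')$. Then
\[
\frac1h\E\Big[\tfrac12\Gamma\cdot\eta\eta^\top-\alpha(\LL(X\mid\HH))\Big]\le G_n(\Gamma)+C(1+|\Gamma|^2)\Big(n_0\Delta+\frac{\E|e|}\beta\Big).
\]
\end{lem}

\begin{proof}
We add mass to the law of the transition in two steps.

First, at the state $Y$ add a pause with drift $-\beta e/|e|$ and weight $|e|/\beta$. Its weighted mean shadow return is $-e$, so the conditional mean given $Y$ is now zero. Pauses do not change the difference of the two marginals.

Second, write $\LL(Y')-\LL(Y)=\nu_+-\nu_-$, where $\nu_\pm\ge0$ have mass $\Delta$. If $\Delta>0$, take pairs $(y,y'')$ according to $\nu_+\otimes\nu_-/\Delta$, and add the $n_0$ shifts which lead from $y$ to $y''$. These are fair. Their initial marginals minus their terminal marginals telescope to $\nu_+-\nu_-$, so the two marginals now agree.

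The added mass is $m=n_0\Delta+\E|e|/\beta$. After normalization we have a cycle with respect to $\sigma(Y)$. By Jensen's inequality its expected penalty is at most the weighted average of the penalties of its parts. Each pause or shift contributes at least $-C(1+|\Gamma|)$ per unit mass to \eqref{eq:G}. The left side of the assertion is thus at most $(1+m)G_n(\Gamma)+Cm(1+|\Gamma|)$. Lemma~\ref{lem:mom}(ii) concludes the proof.
\end{proof}

\subsection{The limit theorem}

A \emph{volatility model} is a continuous $\R^d$-valued local martingale $N$ on some filtered probability space, with $N_0=0$ and $\langle N\rangle_t=\int_0^ta_u\,\mathrm du$. Its price process is $S^a=S_0\exp(N-\frac12\diag\langle N\rangle)$. For a limit $G$ of risk generators define
\begin{equation}\label{eq:limit}
J(a)=\sup_\Gamma\big\{\tfrac12\Gamma\cdot a-G(\Gamma)\big\},\qquad
\pi_G(F)=\sup\ \E\Big[F(S^a)-\int_0^TJ(a_t)\,\mathrm dt\Big],
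\end{equation}
the last supremum being among all volatility models. As $G(0)\le0$ we have $J\ge0$, and Lemma~\ref{lem:mom}(ii) gives $J(a)\ge|a|^2/C-C$.

\begin{thm}[The risk-averse limit]\label{thm:main}
Assume A1--A3.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Every subsequence of $(G_n)$ has a further subsequence which converges locally uniformly.
\item If $G_n\to G$ pointwise, then $\pi_n(F)\to\pi_G(F)$ for every claim $F$. The same holds along subsequences.
\item If $\pi_n(F)$ converges for every bounded claim $F$, then $G_n$ converges.
\end{enumerate}
If all $\rho_n$ are coherent, then the limit in (ii) is $G(\Gamma)=\frac12\max_{a\in\mathcal A}\Gamma\cdot a$ for a convex compact set $\mathcal A$ of covariance matrices, and $\pi_G(F)$ is the supremum of $\E F(S^a)$ over the models with $a_t\in\mathcal A$.
\end{thm}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:mom}(ii), which also shows that pointwise convergence is locally uniform. In the coherent case each $G_n$ is sublinear and nondecreasing in $\Gamma$, which gives the last statement. We prove (ii) for bounded $F$ in Steps 1--3.

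\emph{Step 1: the upper bound.} Take optimal scenarios in Lemma~\ref{lem:dual}. Comparison with $n$ pauses of drift $0$ shows that $P_n:=\E\sum\mathsf p_k$ is bounded. Pass to a subsequence along which $\pi_n(F)$ tends to its upper limit and $P_n\to P$.

Set $N^n_t=N_{\lfloor t/h\rfloor}$ and $A^n_t=A_{\lfloor t/h\rfloor}$. By Lemma~\ref{lem:mom}(iii), $(A^n)$ is tight with continuous limits. Hence $(N^n)$ is tight (Jacod and Shiryaev, 2003, Theorem~VI.4.13), and its limits are continuous because $\E\sum|\eta_k|^4\to0$. Let $(N^n,A^n)\Rightarrow(N,A)$ along a further subsequence. By the moment bounds, $N$ and $NN^\top-A$ are martingales in the filtration of $(N,A)$. Thus $A=\langle N\rangle$.

We have $S_k(1+Y_k)=S_0(1+Y_0)\prod_{j\le k}(1+\eta_j)$. Both $\max_j|\eta_j|$ and the martingale $\sum_{j\le k}\eta_j\eta_j^\top-A_k$ vanish in the limit, so
\begin{equation}\label{eq:log}
\max_k\big|\log S_k-\log S_0-N_k+\tfrac12\diag A_k\big|\to0\quad\text{in probability}.
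\end{equation}
Consequently $\E F(S)\to\E F\big(S_0\exp(N-\frac12\diag A)\big)$.

To bound $P$ from below, consider a block of periods $i<k\le j$. Choosing $k$ uniformly at random in the block gives a fair transition with $\Delta\le1/(j-i)$. By Lemma~\ref{lem:close},
\begin{equation}\label{eq:block}
\E\Big[\tfrac12\Gamma\cdot(A_j-A_i)-\sum_{i<k\le j}\mathsf p_k\Big]\le\E\big[(j-i)h\,G_n(\Gamma)+C(1+|\Gamma|^2)\,n_0h\big].
\end{equation}
The same argument applies conditionally on any event in $\FF_i$. Hence \eqref{eq:block} holds for simple, and then for bounded, $\FF_i$-measurable $\Gamma$.

Now let $\Gamma_t$ be constant on the intervals of a fixed partition of $[0,T]$, each value being a bounded continuous function of finitely many earlier values of $(N,A)$. Summing \eqref{eq:block} over the partition and letting $n\to\infty$ yields
\begin{equation}\label{eq:P}
P\ge\E\Big[\frac12\int_0^T\Gamma_t\cdot\mathrm dA_t-\int_0^TG(\Gamma_t)\,\mathrm dt\Big].
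\end{equation}
By bounded approximation in $L^1(\mathrm d\mathbb P\,(\mathrm dt+\mathrm d\tr A_t))$, this extends to all bounded predictable $\Gamma$.

Take $\Gamma$ to be a large multiple of the identity on a predictable Lebesgue null set carrying the singular part of $A$, and zero elsewhere. This shows that $A$ is absolutely continuous, with density $a$, say. Next let $\Gamma_t$ maximize $\frac12\Gamma\cdot a_t-G(\Gamma)$ among the first $m$ terms of a dense sequence starting with $0$. Monotone convergence gives $P\ge\E\int J(a_t)\,\mathrm dt$. Hence $\limsup\pi_n(F)\le\pi_G(F)$.

\emph{Step 2: a constant covariance.} Let $J_n(a)$ be the infimum of $\E\mathsf p/h$ over the cycles with $\E\eta\eta^\top=ha$. Mixtures of cycles are cycles, so $J_n$ is convex, and $G_n$ is its conjugate in the sense of \eqref{eq:limit}. Pointwise convergence of finite convex functions implies epi-convergence of their conjugates (Rockafellar and Wets, 1998, Theorems~7.17 and~11.34). For $J(a)<\infty$ there are thus cycles with $\HH=\sigma(Y)$,
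\[
\E\eta\eta^\top/h\to a\qquad\text{and}\qquad\limsup\E\mathsf p/h\le J(a).
\]
Choose $l=l_n$ with $lh\to0$ and $(n_0h+\eps^2)/(lh)\to0$. A \emph{loop} is the following scenario.
\begin{enumerate}[noitemsep]
\item Move from $0$ to the mean $\bar y$ of $\LL(Y)$ by $n_0$ shifts.
\item Draw $X\sim q_0$ and, independently, the next state from $\LL(Y)$. This transition is fair and $\E|\eta|^2\le C(\eps^2+h)$.
\item Run $l$ periods of the stationary Markov chain with kernel $\LL(X,Y'\mid Y)$.
\item Return to $0$ by $n_0$ shifts.
\end{enumerate}
A loop lasts a time $lh(1+o(1))$, and its expected penalty is at most $lh(J(a)+o(1))$. The increment of $A$ over a loop has mean $lh(a+o(1))$. By Lemma~\ref{lem:mom}(iii), its second moment and the fourth moment of $\max|N_k|$ over the loop are at most $C(lh)^2$.

Fill a given time interval with independent loops, and the remainder with pauses of drift $0$. The invariance principle under Lyapunov's condition gives $N^n\Rightarrow\sqrt a\,W$ for a Brownian motion $W$. The law of large numbers gives $A^n_t\to at$. By \eqref{eq:log}, the relative prices converge in law to $Z^a_t=\exp(\sqrt a\,W_t-\frac t2\diag a)$. The expected penalty per unit time is at most $J(a)+o(1)$, and the scenario ends in the state $0$.

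\emph{Step 3: the lower bound.} Take a volatility model with $\E\int J(a_t)\,\mathrm dt<\infty$ and write $N=\int\sqrt a\,\mathrm dW$ on an extension of the space. Let $t_j=jT/m$. On $(t_j,t_{j+1}]$ replace $a$ by its average over the preceding interval, and on the first interval by a fixed point of $\operatorname{dom}J$. By Jensen's inequality the penalty increases by at most $C/m$. The square roots converge in $L^2$ as $m\to\infty$, so the prices converge uniformly in probability. It therefore suffices to consider piecewise constant models on a fixed grid $(t_j)$.

For a path $\omega$ on $[0,t_j]$, let $\omega\otimes Z^a$ be its continuation to $t_{j+1}$ with relative prices $Z^a$. Set $F_m=F$ and
\[
\Phi_j(\omega,a)=\E F_{j+1}(\omega\otimes Z^a)-\tfrac Tm J(a),\qquad F_j(\omega)=\sup_{a\in\operatorname{dom}J}\Phi_j(\omega,a).
\]
The functions $F_j$ are bounded and lower semicontinuous. By successive conditioning, every piecewise constant model has value at most $F_0$.

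Fix $\iota>0$. Suppose that scenarios have been constructed up to period $\lfloor t_j/h\rfloor$, that they end in the state $0$, and that their price paths converge in law to $\Theta_j$. A supremum of lower semicontinuous functions on a separable metric space is the supremum of a countable subfamily. Moreover, Borel maps into a simplex are approximated in $L^1(\LL(\Theta_j))$ by continuous ones. There are thus finitely many $a_i\in\operatorname{dom}J$ and continuous weights $\chi_i\ge0$ with $\sum\chi_i=1$ and
\[
\E\sum_i\chi_i(\Theta_j)\,\Phi_j(\Theta_j,a_i)\ge\E F_j(\Theta_j)-\iota .
\]
In the $n$th scenario, draw $i$ with probability $\chi_i$ of the past price path (held constant up to $t_j$), and continue with independent loops for $a_i$. By Step~2 the extended paths converge in law to some $\Theta_{j+1}$, and $\E F_{j+1}(\Theta_{j+1})$ minus the upper limit of the added expected penalty is at least $\E F_j(\Theta_j)-\iota$. After $m$ steps, Lemma~\ref{lem:dual} gives $\liminf\pi_n(F)\ge F_0-m\iota$. This proves (ii) for bounded claims.

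\emph{Step 4: linear growth.} In the coherent case all penalties vanish. For a component $\eta^i$ of a fair transition and large $n$, fairness, \eqref{eq:comp} and \eqref{eq:one} give
\begin{align*}
\E\big[(1+\eta^i)^2(1-16|Y'|^2)\mid\HH\big]
&\le1+\E\big[|\eta|^2-16|Y'|^2+C\eps|\eta||Y'-Y|\bigm|\HH\big]\\
&\le1+\E\big[2|\eta|^2-16|Y'|^2\bigm|\HH\big]+Ch\le1-16|Y|^2+Ch .
\end{align*}
Iteration and Doob's inequality for the martingale $S_k(1+Y_k)$ show that $\E\max_k|S_k|^2\le C$ for all scenarios. The same bound holds for all models with $a_t\in\mathcal A$. Truncating $F$ at $\pm M$ thus changes $\pi_n(F)$ and $\pi_G(F)$ by at most $C/M$.

\emph{Step 5: necessity.} By (i) and (ii) it suffices to show that $\pi_G$ determines $G$. Let $Q_m$ be the realized covariance matrix of $\log S$ on the grid $(t_j)$, let $\psi_M$ be the truncation at $\pm M$, and consider the claims $\psi_M(\frac12\Gamma\cdot Q_m)$. Only models with $\E\int|a_t|^2\,\mathrm dt\le C_M$ matter for these claims. For them $\E\sum_j|\langle N\rangle_{t_{j+1}}-\langle N\rangle_{t_j}|^2\le C_MT/m$, and hence $\E|Q_m-\langle N\rangle_T|\to0$ uniformly. With Jensen's inequality,
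\[
\lim_{m\to\infty}\pi_G\big(\psi_M(\tfrac12\Gamma\cdot Q_m)\big)=\sup_a\big\{\psi_M(\tfrac T2\Gamma\cdot a)-TJ(a)\big\}.
\]
The right side tends to $TG(\Gamma)$ as $M\to\infty$, which proves (iii).
\end{proof}

\begin{rem}
For a European claim, the Hamilton--Jacobi--Bellman equation associated with \eqref{eq:limit} is
\[
\partial_tv+G\big((x_ix_j\,\partial_{ij}v)_{i,j}\big)=0 .
\]
The argument $\Gamma$ is thus the cash gamma of the option. No first order term remains.
\end{rem}

\section{Pricing of options with a fixed risk measure}

We now keep the risk measure fixed and let the costs be of the order of one return. Let $\alpha$ be a penalty on the laws of $\xi\in\R^d$, let $K\ni0$ be convex and compact, and let $\mu\in\R^d$. Set
\begin{equation}\label{eq:fixed}
X=e^{\sqrt h\,\xi+\mu h}-1,\qquad\alpha_n=h\,\alpha,\qquad K_n=\sqrt h\,K,
\end{equation}
where laws of $X$ and of $\xi$ are identified. In the coherent case $\alpha_n=\alpha$, so the risk level is not rescaled.

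\begin{thm}[Convergence without divisibility]\label{thm:fixed}
Suppose that $q(e^{|\xi|})\le C(1+\alpha(q))$ for all $q$, and that $0$ is an interior point of $\{q(\xi)\colon\alpha(q)<\infty\}$. Then the models \eqref{eq:fixed} satisfy $\pi_n(F)\to\pi_G(F)$ for every claim, where
\begin{equation}\label{eq:cell}
G(\Gamma)=\sup\ \E\Big[\tfrac12\,\xi\cdot\Gamma\xi+y'\cdot\Gamma\xi-\alpha(\LL(\xi\mid y))\Big].
\end{equation}
The supremum is among all random $(y,\xi,y')\in K\times\R^d\times K$ with integrable penalty,
\begin{equation}\label{eq:add}
\LL(y)=\LL(y')\qquad\text{and}\qquad\E[\xi+y'\mid y]=y .
\end{equation}
\end{thm}

\begin{proof}
Put $\eps=\sqrt h$, $Y=\eps y$, $Y'=\eps y'$ and $\tilde\eta=\xi+y'-y$. For small $h$,
\begin{equation}\label{eq:lin}
|X-\sqrt h\,\xi|+|\eta-\sqrt h\,\tilde\eta|\le Ch\,e^{|\xi|/4}.
\end{equation}
Hence A1 and A2 hold. Choose finitely many laws of finite penalty whose means span a polytope with $0$ in its interior. Their mixtures give A3 with $\beta$ a multiple of $\sqrt h$.

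Under \eqref{eq:add}, the orthogonality of $y$ and $\tilde\eta$ gives
\begin{equation}\label{eq:cov}
\E\tilde\eta\tilde\eta^\top=\E\big[(\xi+y')(\xi+y')^\top-yy^\top\big]=\E\big[\xi\xi^\top+\xi y'^\top+y'\xi^\top\big].
\end{equation}
So \eqref{eq:cell} is the problem \eqref{eq:G} with $\eta$ replaced by $\sqrt h\,\tilde\eta$. By \eqref{eq:cov}, Lemma~\ref{lem:mom}(ii) holds for this additive problem. So does Lemma~\ref{lem:close}, with shifts given by $\E\xi=y-y'$.

Fix $\Gamma$. In both problems, nearly optimal cycles have $\E\alpha\le C_\Gamma$. By \eqref{eq:lin}, such a cycle for one problem is a transition for the other with $\Delta=0$ and $\E|e|/\beta=O(\sqrt h)$, and the objectives differ by $O(\sqrt h)$. Lemma~\ref{lem:close}, used in both directions, gives $G_n(\Gamma)=G(\Gamma)+O(\sqrt h)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}[Black--Scholes returns]
Let $\xi$ be a centered nondegenerate normal vector and $\rho$ a finite coherent risk measure on $L^p$, $p<\infty$. The moment condition then holds, since $q(e^{|\xi|})\le\rho(e^{|\xi|})$ whenever $\alpha(q)=0$. The interior condition says that $\rho(z\cdot\xi)>0$ for $z\ne0$. The theorem thus applies to the Average Value-at-Risk at every level in $(0,1)$ and to the mean semi-deviation at every level in $(0,1]$.
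\end{rem}

\subsection{Superreplication with several assets}

We write $\preceq$ for the convex order.

\begin{prop}[The worst case]\label{prop:worst}
In \eqref{eq:fixed} let $\rho$ be the maximum over $\xi\in\Xi$, where $\Xi\subset\R^d$ is compact and $0$ is interior to its convex hull. Then the superreplication prices $\pi_n(F)$ converge, for every claim, to the supremum of $\E F(S^a)$ over the models with values in
\[
\mathcal A=\big\{\E[\xi\xi^\top+\xi y'^\top+y'\xi^\top]\colon\ \xi\in\Xi,\ y'\in K,\ \LL(y')\preceq\LL(y'+\xi)\big\}.
\]
\end{prop}

\begin{proof}
By Strassen (1965), two integrable laws admit a martingale coupling exactly if they are in convex order. A pair $(\xi,y')$ therefore extends to a triple with \eqref{eq:add} exactly if $\LL(y')\preceq\LL(y'+\xi)$. The laws of these pairs form a convex compact set, so $\mathcal A$ is convex and compact. Apply Theorem~\ref{thm:fixed} and \eqref{eq:cov}.
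\end{proof}

\begin{rem}
The convex order cannot be replaced by its consequences for the first two moments, namely $\E\xi=0$ and positive semidefiniteness of the matrix. This is so even in a complete tree. Let $\Xi=\{(\pm1,-1),(0,1)\}$ and $K=[-\frac32,\frac32]\times\{0\}$. The centered law on $\Xi$ and $y'=(\xi_2+\frac12\xi_1,0)$ produce the matrix with all entries equal to $1$. Under \eqref{eq:add}, this covariance would force $\xi_1+y_1'-y_1=\xi_2$. As $\E[\xi_2\mid y]=0$, we would have $y_1'=y_1+1$ with conditional probability $\frac12$. This contradicts $\LL(y)=\LL(y')$ on a bounded set.
\end{rem}

\subsection{The risk-averse binomial model}

Let $d=1$, let $\xi=\pm\sigma$ with equal probabilities, and let $K=[-\kappa\sigma,\kappa\sigma]$. A law invariant coherent risk measure is then determined by $s=\rho(\xi/\sigma)$. It admits exactly the laws whose odds lie between $1/\varrho$ and $\varrho:=(1+s)/(1-s)$.

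\begin{prop}[Binomial model]\label{prop:bin}
For $0<s<1$ and $\kappa\ge0$, the limit in Theorem~\ref{thm:fixed} has $\mathcal A=[\underline\sigma^2,\overline\sigma^2]$, where
\[
\frac{\underline\sigma^2}{\sigma^2}=\max_{m=0,1,\dots}\ \frac{2m+1-2\kappa}{1+2\sum_{i=1}^m\varrho^{i}},\qquad
\frac{\overline\sigma^2}{\sigma^2}=\min_{m=0,1,\dots}\ \frac{2m+1+2\kappa}{1+2\sum_{i=1}^m\varrho^{-i}} .
\]
\end{prop}

\begin{proof}
Assume $\sigma=1$. Run a triple with \eqref{eq:add} as a stationary Markov chain and set $a=\E\tilde\eta^2$. Fix $m$. Let $z_0=0$, let $z_j$ be the projection of $z_{j-1}+\xi_j$ onto $[-m,m]$, and let $p_j=z_{j-1}+\xi_j-z_j\in\{0,\pm1\}$. For $u_j=z_j+y_j$ we have $u_j+p_j=u_{j-1}+\tilde\eta_j$. Squaring gives
\begin{equation}\label{eq:push}
a=\E[u_j^2-u_{j-1}^2]+\E\big[(2m+1)|p_j|+2y_jp_j\big].
\end{equation}

Average over $j$ and pass to the limit along a subsequence. Let $f$ be the expected frequency of $p_j\ne0$, and $c_i$ that of the moves of $|z|$ from $i-1$ to $i$. The reverse moves have the same frequency, so $f+2\sum_{i=1}^mc_i=1$. With $c_{m+1}=f$, the bound on the odds gives $c_i/\varrho\le c_{i+1}\le\varrho\,c_i$. Hence
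\[
f_m(1/\varrho)\le f\le f_m(\varrho),\qquad\text{where }f_m(r):=\Big(1+2\sum_{i=1}^mr^{-i}\Big)^{-1}.
\]
Together with \eqref{eq:push}, $|y_j|\le\kappa$ and $a\ge0$, this shows that $a$ lies in the stated interval.

To attain the endpoints, let $(r,k)=(\varrho,\kappa)$ or $(r,k)=(1/\varrho,-\kappa)$. Take either $L=2m+1$ and $v$ between $1$ and $r$, or $L=2m\ge2$ and $v$ between $1/r$ and $1$. Define
\[
e_i=r^i\quad(0\le i\le m),\qquad e_i=v\,r^{2m+1-i}\quad(m<i\le L).
\]
The numbers $e_i-1$ all have the same sign. As $L=1,2,\dots$ and $v$ run through their ranges, the sum $\sum_{i=1}^L(e_i-1)$ moves continuously from $0$ to $+\infty$ if $r>1$, and to $-\infty$ if $r<1$. Choose $L$ and $v$ so that it equals $2k$.

Consider a chain with two mirror-image phases. In the upper phase the states are $i=0,\dots,L-1$, with
\[
z=m-i,\qquad y=k-\sum_{1\le j\le i}(e_j-1)\in[-\kappa,\kappa].
\]
An up move leads to $\max(i-1,0)$ and has $\tilde\eta=e_i$. A down move leads to $i+1$ and has $\tilde\eta=-e_{i+1}$. On reaching $i=L$ we have $y=-k$, and the lower phase starts in its state $0$.

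Choose the odds $e_{i+1}/e_i$ for an up move. They are admissible and make $\tilde\eta$ fair, so a stationary version of the chain satisfies \eqref{eq:add}. At every $z\ne0$ the odds of an outward move are $r$, and $y_jp_j=k|p_j|$. Thus $f=f_m(r)$, and \eqref{eq:push} gives $a=(2m+1+2k)f_m(r)$. Both endpoints are attained, and $\mathcal A$ is convex.
\end{proof}

\begin{rem}
As $s\uparrow1$ the band tends to the superreplication band $\sigma^2[(1-2\kappa)_+,1+2\kappa]$. The upper endpoint already equals $\sigma^2(1+2\kappa)$ when $1+2\kappa\le\varrho$. Below this cost threshold, the seller of a call asks the superreplication price in the limit. Above it, the variance $\overline\sigma^2$ is strictly smaller and piecewise linear in the cost.
\end{rem}

\section{Divisible risk measures and the Barles--Soner problem}

We turn to costs which are large compared with one return. Let $K_n=\eps K$, where $K$ is convex and compact with $0$ in its interior, and suppose that
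\[
\eps\to0\qquad\text{and}\qquad\theta:=\sqrt h/\eps\to0 .
\]
In this section $\xi:=X/\sqrt h$. Besides A2 we assume the following two properties.
\begin{enumerate}[label=D\arabic*.,noitemsep]
\item The functions $g_n(z):=\rho_n(\eps\,z\cdot x)/h$ converge pointwise to a finite function $g$, and $g(z)\to\infty$ as $|z|\to\infty$.
\item There is an invertible matrix $\sigma$ such that $q(\xi\xi^\top)\to\sigma\sigma^\top$ uniformly on $\{\alpha_n(q)\le Mh\}$, for every $M$.
\end{enumerate}

\begin{rem}[Examples]\label{rem:ex}
A family $(\rho_{\Delta t})$ of law invariant coherent risk measures on $L^p$ is divisible in the sense of Pichler and Schlotter if $\rho_{\Delta t}(W)/\sqrt{\Delta t}\to s_\rho$ for standard normal $W$, and $\rho_{\Delta t}(Z)\le C\sqrt{\Delta t}\,\|Z\|_p$ for centered $Z$. Take Black--Scholes returns, $s_\rho>0$, and use the member $\Delta t=\theta^2$ in each period. This amounts to the risk coefficient $s_\rho/\eps$. Every admitted law satisfies $|q(Z)-\E Z|\le C\theta\|Z\|_p$. Hence A2, D1 and D2 hold, with $g(z)=s_\rho|\sigma^\top z|$.

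For the entropic risk measure with risk aversion $\gamma/\eps^2$, let $\xi$ be uniformly bounded, with mean $O(\sqrt h)$ and covariance tending to $\sigma\sigma^\top$. Pinsker's inequality gives A2 and D2, and D1 holds with $g(z)=\frac\gamma2|\sigma^\top z|^2$.
\end{rem}

The limit is described by stationary diffusions $\mathrm dy=-b\,\mathrm dt+V\,\mathrm dW$ in $K$, possibly with additional independent noise. A \emph{diffusive cycle} consists of a law $\nu$ on $K$, functions $b\in L^2(\nu;\R^d)$ and $V\in L^2(\nu;\R^{d\times d})$, and a finite positive semidefinite matrix-valued measure $D$ on $K$, such that
\begin{equation}\label{eq:stat}
\int\big(\tfrac12VV^\top\cdot\nabla^2w-b\cdot\nabla w\big)\,\mathrm d\nu+\frac12\int\nabla^2w\cdot\mathrm dD=0\qquad\text{for all }w\in C^2(\R^d).
\end{equation}

\begin{thm}[Universality]\label{thm:univ}
In the setting of this section assume A2, D1 and D2. Then $\pi_n(F)\to\pi_G(F)$ for every claim, where
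\begin{equation}\label{eq:univ}
G(\Gamma)=\sup\Big\{\frac12\,\Gamma\cdot\Big(\int(\sigma+V)(\sigma+V)^\top\mathrm d\nu+D(K)\Big)-\int g^*(b)\,\mathrm d\nu\Big\},
\end{equation}
$g^*$ is the convex conjugate of $g$, and the supremum is among all diffusive cycles. In particular, the limit depends on the discrete models only through $\sigma$, $g$ and $K$.
\end{thm}

\begin{proof}
Put $b(q)=q(\xi)/\theta$. Assumption A2 reads $q(|\xi|^4)+|b(q)|^2\le C_0(1+\alpha_n(q)/h)$. By \eqref{eq:rho} and compactness,
\[
g_n^*(b)=\min\{\alpha_n(q)/h\colon b(q)=b\}.
\]
By D1 and convexity, $g_n(z)\ge|z|/C-C$ for large $n$. Hence A3 holds with $\beta$ a multiple of $\sqrt h\,\theta$, and $n_0\le C\theta^{-2}$. By Theorem~\ref{thm:main} it remains to show that $G_n\to G$.

For a transition write $Y=\eps y$, $Y'=\eps y'$, $\delta=(y'-y)/\theta$ and $b_n=\E[\xi\mid\HH]/\theta$. Then
\begin{equation}\label{eq:resc}
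\frac{(1+Y)\eta}{\sqrt h}=\xi+\delta+\eps\xi y',\qquad
\frac{(1+Y)\E[\eta\mid\HH]}{\sqrt h\,\theta}=\frac{\E[\delta\mid\HH]}\theta+b_n+\eps\big(b_ny+\E[\xi\delta\mid\HH]\big).
\end{equation}

\emph{Upper bound.} Take asymptotically optimal cycles for $G_n(\Gamma)$, along a subsequence realizing the upper limit. They satisfy $\E\mathsf p\le Ch$, so $\E[|\xi|^4+|b_n|^2+|\delta|^2]\le C$ by A2, \eqref{eq:one} and \eqref{eq:comp}. Let $U$ be independent with density $2(1-u)$ on $[0,1]$ and set $\hat y=y+U\theta\delta\in K$. Taylor's formula and \eqref{eq:resc} give
\begin{equation}\label{eq:taylor}
0=\theta^{-2}\E[w(y')-w(y)]=-\E[b_n\cdot\nabla w(y)]+\tfrac12\E[\delta\delta^\top\cdot\nabla^2w(\hat y)]+O(\eps).
\end{equation}
Pass to a subsequence with $\LL(y)\to\nu$ and $\E[b_n;\,y\in\cdot\,]\to b\,\nu$, where $b\in L^2(\nu)$. We may also assume that the positive semidefinite measures $\E[(\xi,\delta)(\xi,\delta)^\top;\,\hat y\in\cdot\,]$ converge weakly.

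The $\xi\xi$ block of the limit is $\sigma\sigma^\top\nu$, by D2, the fourth moment bound and $\hat y-y\to0$. Positivity and the Schur complement show that the $\delta\xi$ block has the form $V\sigma^\top\nu$, and that the $\delta\delta$ block is $VV^\top\nu+D$ with $D$ positive semidefinite. Thus \eqref{eq:taylor} becomes \eqref{eq:stat}, and $\E\eta\eta^\top/h$ tends to the matrix in \eqref{eq:univ}.

For continuous $z\colon K\to\R^d$ we have $\E\mathsf p/h\ge\E[z(y)\cdot b_n-g_n(z(y))]$. Passing to the limit and maximizing over $z$ gives $\liminf\E\mathsf p/h\ge\int g^*(b)\,\mathrm d\nu$. Hence $\limsup G_n(\Gamma)\le G(\Gamma)$.

\emph{Lower bound.} Take a diffusive cycle with finite value. Multiplying $y$, $b$ and $V$ by $t<1$ and $D$ by $t^2$ preserves \eqref{eq:stat}. As $g^*(0)<\infty$, no value is lost in the limit $t\uparrow1$. We may thus assume that $\nu$ and $D$ are supported in the interior of $K$. Fix a random vector $\chi$ with a smooth density, supported in a ball so small that adding $\chi$ keeps these supports in the interior.

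Let $\iota>0$. Replace $b$ and $V$ by their conditional expectations on a sufficiently fine finite partition. Then the value decreases by at most $\iota$, and \eqref{eq:stat} holds up to an error $\iota\|w\|_{C^2}$. For each of the finitely many values of $b$, epi-convergence of $g_n^*$ provides laws $q_n$ with $b(q_n)\to b$ and $\limsup\alpha_n(q_n)/h\le g^*(b)$. Write $D=\int uu^\top\,\Lambda(\,\cdot\,,\mathrm du)$ with a finite measure $\Lambda$ on $K\times\{|u|=1\}$.

We mix two kinds of transitions. In both, $y=y_0+\chi$ with $\chi$ independent, and $y'=y+\theta\delta$.
\begin{enumerate}[noitemsep]
\item With mass $1$, draw $y_0\sim\nu$ and then $\xi$ from the law $q_n$ belonging to $b(y_0)$. Set $\delta=V(y_0)\sigma^{-1}(\xi-\theta b_n)-\theta b_n$, and replace $\delta$ by $0$ if $|\delta|>\theta^{-1/2}$.
\item With mass $\theta\Lambda(\mathrm dy_0,\mathrm du)$, take $X\sim q_0$ and $\delta=\pm\theta^{-1/2}u$ with an independent symmetric sign.
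\end{enumerate}
The total mass is $1+O(\theta)$, and we normalize. For large $n$ we have $y'\in K$. Let $\HH$ contain the kind, $y_0$ and $\chi$.

The second kind is fair. In the first kind the fourth moments are bounded, so the truncation changes $\E[\delta\mid\HH]$ by $O(\theta^{3/2})$. By \eqref{eq:resc}, $\E|e|=o(\beta)$. By D2 the objective in \eqref{eq:G} is at least the value of the diffusive cycle minus $\iota+o(1)$.

For Borel $f$ with $|f|\le1$, the functions $w=\E f(\,\cdot+\chi)$ are uniformly bounded in $C^3$. Taylor's formula shows, uniformly in $f$, that
\[
\theta^{-2}\E[f(y')-f(y)]=\theta^{-2}\E[w(y_0+\theta\delta)-w(y_0)]
\]
equals the left side of \eqref{eq:stat} up to $o(1)$. Hence $n_0\Delta\le C\iota+o(1)$, with $C$ independent of $\iota$. Lemma~\ref{lem:close} and $\iota\downarrow0$ give $\liminf G_n(\Gamma)\ge G(\Gamma)$.
\end{proof}

For one asset the generator is obtained by a single quadrature.

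\begin{prop}[One asset]\label{prop:one}
Let $d=1$, $K=[-1,1]$ and $g\ge0$ in Theorem~\ref{thm:univ}. For $\Gamma\ne0$ put $c=\sigma^2\Gamma/2$. Then $G(\Gamma)$ is the unique solution $\lambda$ of
\begin{equation}\label{eq:quad}
\int_{\{g<\lambda-c\}}\Big(\frac1\Gamma-\frac{\sigma^2}{2(\lambda-g(z))}\Big)\,\mathrm dz=2
\end{equation}
in $(c,\infty)$ if $\Gamma>0$, and in $(c,0)$ if $\Gamma<0$.
\end{prop}

\begin{proof}
Set $L(z)=\lambda-g(z)$. The set $I=\{L>c\}$ is a bounded interval. On it $\Gamma L>0$, and the integrand is $(L-c)/(\Gamma L)>0$. The integral is continuous and strictly increasing in $\lambda$, and it ranges from $0$ to $\infty$. For $\Gamma<0$ the divergence follows from $g(z)\le C|z|$ near $0$. So \eqref{eq:quad} has a unique solution. For any $\lambda$ in the range, let $y(z)$ be the primitive of the integrand whose image is centered at $0$.

If $\lambda$ exceeds the solution, the inverse $z(y)$ is $C^1$ near $[-1,1]$. Define $w$ by $w'(y)=z(y)-\Gamma y$, so that $w''=\Gamma c/(L-c)>0$. Applying \eqref{eq:stat} to $y^2$ and to $w$ bounds the value of any diffusive cycle by
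\[
c+\int\big(\Gamma\sigma V-\tfrac12V^2w''+b\,z-g^*(b)\big)\,\mathrm d\nu\le c+\int\big(L-c+g(z)\big)\,\mathrm d\nu=\lambda .
\]

Now let $\lambda$ be the solution. Let $\nu$ be the image under $y(\cdot)$ of the normalized measure $L^{-2}\,\mathrm dz$ on $I$. Set $b=g'(z)$, $V=\sigma(L-c)/c$ and $D=0$. For a test function $w$ and $\varphi(z)=w'(y(z))$,
\[
\big(\tfrac12V^2w''-b\,w'\big)L^{-2}=\frac{\mathrm d}{\mathrm dz}\Big[\Big(\frac1c-\frac1L\Big)\varphi\Big].
\]
As $L=c$ at both ends of $I$, \eqref{eq:stat} holds. Likewise, with $g^*(b)=zg'(z)-g(z)$,
\[
\big(\tfrac12\Gamma(\sigma+V)^2-g^*(b)-\lambda\big)L^{-2}=\frac{\mathrm d}{\mathrm dz}\Big[\Big(\frac1c-\frac1L\Big)z\Big].
\]
The value of this cycle is therefore $\lambda$.
\end{proof}

\begin{rem}
Consider the two examples in Remark~\ref{rem:ex}. For $g(z)=\frac\gamma2\sigma^2z^2$ write $G(\Gamma)=\frac12\sigma^2\Gamma(1+\Psi)$. For $\Gamma>0$, equation \eqref{eq:quad} becomes
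\[
\sqrt{\gamma\Gamma}=\sqrt\Psi-\frac{\operatorname{arsinh}\sqrt\Psi}{\sqrt{1+\Psi}},
\]
the implicit form of the volatility correction of Barles and Soner. For a divisible family, $g(z)=s_\rho\sigma|z|$. Then \eqref{eq:quad} gives $\mathcal A=\sigma^2[x_-,x_+]$, where $x_-<1<x_+$ solve $x-1-\log x=2s_\rho/\sigma$.
\end{rem}

\section{Summary}

For time-homogeneous models satisfying A1--A3, the high-frequency behavior of hedged nested risk is determined by a stationary problem over one period. The minimal risk converges for all bounded continuous claims exactly if the value of this problem converges, and the limit is a volatility control problem.

When costs are of the order of one return, a fixed coherent risk measure can be used under the conditions of Theorem~\ref{thm:fixed}. When costs are larger and D1 and D2 hold, only the action of the risk measure on linear positions remains. For divisible families this is the coefficient $s_\rho$.

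The results do not cover state-dependent coefficients or jumps in the limit, and we do not prove a rate of convergence for the prices.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}\small
\item J.-P. Aubin and I. Ekeland. \emph{Applied Nonlinear Analysis}. Wiley, 1984.
\item P. Bank, Y. Dolinsky, and S. G\"okay. Super-replication with nonlinear transaction costs and volatility uncertainty. \emph{Ann. Appl. Probab.}, 26:1698--1726, 2016.
\item P. Bank, Y. Dolinsky, and A.-P. Perkki\"o. The scaling limit of superreplication prices with small transaction costs in the multivariate case. \emph{Finance Stoch.}, 21:487--508, 2017.
\item G. Barles and H. M. Soner. Option pricing with transaction costs and a nonlinear Black--Scholes equation. \emph{Finance Stoch.}, 2:369--397, 1998.
\item D. P. Bertsekas and S. E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
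\item J. Blessing, M. Kupper, and A. Sgarabottolo. Discrete approximation of risk-based prices under volatility uncertainty. arXiv:2411.00713, 2024.
\item P. P. Boyle and T. Vorst. Option replication in discrete time with transaction costs. \emph{J. Finance}, 47:271--293, 1992.
\item J. Cai, M. Rosenbaum, and P. Tankov. Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Ann. Appl. Probab.}, 27:2455--2514, 2017.
\item A. S. Cherny. Pricing with coherent risk. arXiv:math/0605049, 2006.
\item Y. Dolinsky, M. Nutz, and H. M. Soner. Weak approximation of $G$-expectations. \emph{Stochastic Process. Appl.}, 122:664--675, 2012.
\item Y. Dolinsky and X. Zhang. Scaling limits for exponential hedging in trinomial models. arXiv:2603.28948, 2026.
\item J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.
\item E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. \emph{J. Econom. Theory}, 66:178--197, 1995.
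\item S. Kusuoka. Limit theorem on option replication cost with transaction costs. \emph{Ann. Appl. Probab.}, 5:198--221, 1995.
\item H. E. Leland. Option pricing and replication with transactions costs. \emph{J. Finance}, 40:1283--1301, 1985.
\item D. Madan, M. Pistorius, and M. Stadje. On dynamic spectral risk measures, a limit theorem and optimal portfolio allocation. \emph{Finance Stoch.}, 21:1073--1102, 2017.
\item A. S. Manne. Linear programming and sequential decisions. \emph{Management Sci.}, 6:259--267, 1960.
\item A. Pichler and R. Schlotter. Quantification of risk in classical models of finance. arXiv:2004.04397, 2020.
\item D. Possama\"i, H. M. Soner, and N. Touzi. Homogenization and asymptotics for small transaction costs: the multidimensional case. \emph{Comm. Partial Differential Equations}, 40:2005--2046, 2015.
\item R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
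\item A. Ruszczy\'nski and A. Shapiro. Conditional risk mappings. \emph{Math. Oper. Res.}, 31:544--561, 2006.
\item M. Stadje. Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach. \emph{Insurance Math. Econom.}, 47:391--404, 2010.
\item V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.
\end{list}

\end{document}
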